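# The Monte Carlo Cost of Pessimism in Dynamic Treatment Regimes: A Sharp Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian methods for offline treatment learning implement pessimism through posterior draws. We determine how many draws, and how many posterior fits, this requires in general models, Bayesian neural networks included. With $T$ stages and $A$ treatments, order $T\log A/\epsilon$ draws are necessary and sufficient for regret $\epsilon$, whatever the dimension of the model. The algorithm tilts each fit towards models that dispute the current regime. Its guarantee holds in finite samples, needs coverage of the comparator only, and survives mean-field approximation of the tilted posteriors. When each fit supplies a large number $M$ of draws, the optimal number of fits is of order $\min\{T\log A/\epsilon,\ 1+k/\log M\}$, where $k$ is the model dimension up to a logarithm. A bounded number of fits therefore requires exponentially many draws. We also show that the minimum over an ensemble, however the ensemble is chosen, cannot in general attain the root-$n$ rate.

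## 1 INTRODUCTION

Patients with chronic or critical illness are treated in stages. A dynamic treatment regime (DTR) specifies the treatment at each stage as a function of the patient's history (Murphy, 2003). When a regime is learned from existing records, some treatments will rarely have been given to some kinds of patient, and a fitted model cannot be trusted there. Pessimism discounts such treatments, with the aim of competing with every regime that the records do cover.

Zhou, Qi, Shi and Li (2023) proposed a Bayesian implementation. They fit a posterior, draw from it, and act greedily on the smallest prediction among the draws in a credible set. The appeal is that posterior draws are available for almost any model. Their analysis, however, sends the number of draws to infinity at fixed dimension. It also assumes a nonsingular Fisher information, which is itself a coverage condition. They leave the Monte Carlo cost in large models as an open problem. In this article we determine that cost up to constants.

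### 1.1 Related Work

**Pessimism with general models.** Uehara and Sun (2022) maximize the worst-case value over a likelihood confidence set. We use the same kind of set, but do not solve the max-min problem. Iterative methods run mirror ascent against pessimistic critics, and have optimization error of order $N^{-1/2}$ after $N$ critics (Xie et al., 2021; Zanette et al., 2021; Ren and Xie, 2026). The closest to our work is Nguyen-Tang and Arora (2023a), who draw the critics from a pessimistically tilted posterior. These methods are model-free, so their assumptions differ from ours. We obtain error $N^{-1}$ and prove that it is optimal.

**Ensembles.** Practical algorithms take a minimum over as many as several hundred critics (An et al., 2021), or penalize disagreement between models (Kidambi et al., 2020). Small ensembles are known to suffice for networks in the linearized regime (Nguyen-Tang and Arora, 2023b). We know of no earlier sharp bound for general models. In classification with abstention, Goldwasser et al. (2020) make $O(1/\epsilon)$ searches for hypotheses that agree on the training points and disagree on the test points. Our tilt has the same purpose.

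**Online learning and reweighting.** Our regime update combines causal entropy regularization (Ziebart et al., 2010) with the idea that regret can scale with the variation of the best expert (Hazan and Kale, 2010; Steinhardt and Liang, 2014). Our batched algorithm uses the reweighting of Clarkson (1995), with a large multiplier as in Assadi et al. (2019), and sample compression (Littlestone and Warmuth, 1986). Klein and Young (2015) use random tables for oracle lower bounds in games. Karbasi and Larsen (2024) prove a trade-off between rounds and queries for boosting.

### 1.2 Our Proposal and Contributions

Write $N_\epsilon=T\log A/\epsilon$, and let $k$ be the complexity of the prior, defined in Section 2.1.

1. We give an algorithm that reaches regret $\epsilon$ with $O(N_\epsilon)$ draws in total (Theorem 1). It needs no identifiability, Markov property, positivity, or knowledge of the behavior policy.
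2. We give a second algorithm that needs only $O(1+k/\log M)$ fits, given $M\gtrsim N_\epsilon^2$ draws from each (Theorem 2).
3. We prove matching lower bounds for all methods that reach the model through draws (Theorem 3). The bound $N_\epsilon$ also applies to the size of an ensemble chosen with full knowledge of the model.

## 2 PRELIMINARIES

### 2.1 Bayesian Models and Posterior Fits

A trajectory is $z=(s_1,a_1,\ldots,s_T,a_T,s_{T+1})$, with history $h_t=(s_1,a_1,\ldots,s_t)$. There are $A\ge2$ treatments, and the reward $R\in[0,1]$ is a known function of $s_{T+1}$. The baseline covariate $s_1$ has an arbitrary law $\nu$, which is not modeled. A parameter $w$, with prior $\Pi$, specifies transition densities, and we put
$$p_w(z)=\prod_{t=1}^T p_w(s_{t+1}\mid h_t,a_t).$$
For $T=1$ this is the reward model of Zhou et al. (2023). For $T>1$ we model transitions, whereas they model pseudo-rewards.

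Regimes may be randomized and history dependent. Let $P_w^\pi$ be the law of $z$ under regime $\pi$, let $w_0$ be the true parameter, and let $V(\pi)$ be the mean of $R$ under $P_{w_0}^\pi$. The data are $2n$ trajectories from an unknown behavior policy $\mu$. The first $n$ give the likelihood $L(w)=\prod_{i\le n}p_w(z_i)$. The baseline covariates of the others give an empirical law $\hat\nu$.

We measure complexity by a number $k\ge1$ such that, for every $w$,
$$\Pi(B(w))\ge e^{-k},\qquad B(w)=\{w':e^{-1/n}p_w\le p_{w'}\le e^{1/n}p_w\}.\tag{1}$$
For example, consider a network with weights uniform on $[-1,1]^p$. If $\log p_w(z)$ is $\Lambda$-Lipschitz in $\|w\|_\infty$ with $\Lambda\ge1$, one can take $k=p\log(2n\Lambda)$.

**Fits and draws.** In a *fit*, a method submits a weight $g(w)\ge0$, which may be any function of $p_w$, the data and earlier draws. It receives $M$ independent models $p_w$ from the law proportional to $g\,d\Pi$, or an empty answer if $\int g\,d\Pi=0$. The choice $g=L$ is the ordinary posterior. Tempering, resampling, truncation and pseudo-observations are other choices. A *sampling method* knows $k$ and the data, and reaches the model only through fits. Its other computations are unrestricted.

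### 2.2 The Pessimism Principle

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The coverage coefficient $C(\pi)$ is the smallest $C\ge1$ such that
$$\mathrm{TV}^2(P_w^\pi,P_{w_0}^\pi)\le C\,H^2(P_w^\mu,P_{w_0}^\mu)\quad\text{for all }w.$$
It is at most $\sup_z\prod_t\pi(a_t\mid h_t)/\mu(a_t\mid h_t)$. The goal of pessimism is regret $V(\pi)-V(\hat\pi)$ of order $\sqrt{C(\pi)k/n}$ for every $\pi$. This order is minimax optimal already for tabular bandits (Rashidinejad et al., 2021).

**Two examples.** Two parts of the usual recipe must change to reach this goal. The first is reliance on the ordinary posterior alone.

**Proposition 1.** *Let $T=1$, let $s$ and $w$ be unit vectors in $\mathbb R^p$, and let rewards be Bernoulli with means*
$$Q_w(s,0)=\tfrac12,\qquad Q_w(s,1)=\tfrac34-(\langle w,s\rangle-\tfrac12)_+ .$$
*Suppose a method depends on $n\le e^{p/8}/2$ observations only through their likelihood function. Then its expected regret is at least $1/16$ on some problem in which the behavior policy is optimal.*

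This model is a single neuron, and the conclusion holds for every fixed prior and any number of draws. The missing information is the distribution of the patients. Robins and Ritov (1997) found a related failure of likelihood methods in estimation. The second part that must change is the minimum.

**Proposition 2.** *For every $n$ there is a one-stage model with $m=\lceil16n^{1/3}\rceil$ parameter values and the following property. However a nonempty set $U$ of parameters is chosen from $n$ observations, the greedy policy for $\min_{w\in U}Q_w$ has expected regret at least $1/(8m)$ against the behavior policy, for some $w_0$.*

Here the target rate is $\sqrt{\log n/n}$, while the minimum cannot beat $n^{-1/3}$.

## 3 BAYESIAN LEARNING WITH FEW DRAWS

### 3.1 Basic Idea: Offline Contextual Bandit

Draw a pilot $\bar w$ from the ordinary posterior. Given further draws $w_1,\ldots,w_{j-1}$, use the policy
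$$\pi_j(a\mid s)\propto\exp\Big\{\frac j{16}Q_{\bar w}(s,a)-\sum_{i<j}\mathrm{TV}\big(p_{w_i}(\cdot\mid s,a),p_{\bar w}(\cdot\mid s,a)\big)\Big\}.$$
Then draw $w_j$ from a posterior tilted towards models that fit the data but dispute the pilot's predictions under $\pi_j$.

If the pilot overrates $\pi_j$, the true model disputes it, and the next draw will on average dispute it about as strongly. A dispute of size $\epsilon$ removes a fraction of order $\epsilon$ of the policy's weight. A covered treatment is hardly disputed by any model that fits the data, so it keeps its weight. Only about $\log A/\epsilon$ disputes can therefore occur, apart from those paid for by a higher predicted reward. No posterior mean or quantile is estimated, which is why the usual Monte Carlo error $N^{-1/2}$ does not appear.

### 3.2 Dynamic Treatment Regimes

Fix $\alpha\in(0,1)$, and put $\ell=\log(4/\alpha)$ and $\kappa=k+\ell+2$. Our credible set is
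$$\mathcal W=\{w:\log L(w)\ge\log L(\bar w)-3\kappa\}.$$
Let $\bar P_s^\pi$ and $\bar E_s^\pi$ denote law and expectation under the pilot, given $s_1=s$. Put $d_w=(1-p_w/p_{\bar w})_+$, with $d_w=0$ where $p_{\bar w}=0$, and define
$$D_w(\pi)=\int\bar E_s^\pi d_w\,\nu(ds)=\mathrm{TV}(P_w^\pi,P_{\bar w}^\pi),\qquad \hat D_w(\pi)=\int\bar E_s^\pi d_w\,\hat\nu(ds).$$

For a bounded function $F(z)$, define the regime $\pi_F$ by soft backward induction in the pilot model. Starting from $U_{T+1}=F$, set
$$Q_t(h,a)=\bar E[U_{t+1}\mid h_t=h,a_t=a],\qquad U_t(h)=\log\frac1A\sum_a e^{Q_t(h,a)},\qquad \pi_F(a\mid h)=\frac{e^{Q_t(h,a)-U_t(h)}}A.$$
A sequence $w_1,\ldots,w_N$ determines the regimes
$$\pi_j=\pi_{F_j},\qquad F_j=\frac j{16}R-\sum_{i<j}d_{w_i}.\tag{2}$$
Its *mixture regime* $\hat\pi$ picks $j$ uniformly at baseline and then follows $\pi_j$. Its *excess* at $w$ is
$$X(w)=\frac1N\sum_{j=1}^N\big\{\hat D_w(\pi_j)-2\hat D_{w_j}(\pi_j)\big\}.$$
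Both algorithms aim to make $X(w_0)$ small.

**Algorithm 1 (one draw per fit).**

- **Input:** the data, $\alpha$ and $N$.
- **Step 1:** Draw $\bar w$ from the ordinary posterior and form $\mathcal W$.
- **Step 2:** For $j=1,\ldots,N$, compute $\pi_j$ by (2), and draw $w_j$ using the weight $g_j(w)=\mathbf 1_{\mathcal W}(w)L(w)\exp\{n\hat D_w(\pi_j)\}$.
- **Output:** the mixture regime.

**Algorithm 2 (many draws per fit).**

- **Input:** the data, $\alpha$, $N$, $K$ and $M$.
- **Step 1:** Obtain $\bar w$ and $\mathcal W$ as above, and set $g_1=\mathbf 1_{\mathcal W}L$. Repeat Steps 2 and 3 for $i=1,\ldots,K$.
- **Step 2:** Draw $M$ models using $g_i$. Build a new sequence by letting $w_j$ maximize $\hat D_w(\pi_j)$ among these draws, for $j=1,\ldots,N$. Let $X_i$ be its excess.
- **Step 3:** Obtain $g_{i+1}$ by multiplying $g_i$ by $M^{1/4}$ on $\{w:X_i(w)>0\}$.
- **Output:** one of the $K$ mixture regimes, chosen uniformly.

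Neither algorithm takes a coverage coefficient as input.

## 4 THEORY

All proofs are in the Appendix.

**Assumption 1.** *(i) The trajectories are independent with law $P_{w_0}^\mu$, for some $w_0$ in the model. (ii) The prior satisfies (1).*

We first reduce the regret to the excess at the true parameter. Put
$$\Delta(\pi)=81\sqrt{\frac{C(\pi)\kappa}n}+\frac{16\,T\log A}N+\frac{25N\kappa}n .$$
The last term comes from estimating $\nu$. It can be dropped throughout if $\nu$ is known and used in place of $\hat\nu$.

**Proposition 3.** *Under Assumption 1, the following holds with probability at least $1-3\alpha/4$ over the data and the pilot. For every sequence $w_1,\ldots,w_N$ in $\mathcal W$ and every regime $\pi$,*
$$V(\pi)-V(\hat\pi)\le\Delta(\pi)+2X(w_0).$$

**Theorem 1.** *Under Assumption 1, with probability at least $1-\alpha$, Algorithm 1 satisfies*
$$V(\pi)-V(\hat\pi)\le\Delta(\pi)+\frac{6\kappa}n+\frac{4\ell}N\qquad\text{for all }\pi.$$
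*The same holds if each $w_j$ is drawn from a maximizer of $\int\log g_j\,dq-\mathrm{KL}(q\|\Pi)$ over a family $\mathcal Q$, provided that for every $w$ some $q\in\mathcal Q$ has $q(B(w))=1$ and $\mathrm{KL}(q\|\Pi)\le k$.*

In the network example, the family of product distributions meets the last condition. The variational fit need not reproduce the posterior variance.

**Theorem 2.** *Let Assumption 1 hold and $M\ge\max(N^2,4)$. With probability at least*
$$1-\alpha-\frac{12\kappa}{K\log M}-16M^{-1/4},$$
*Algorithm 2 satisfies $V(\pi)-V(\hat\pi)\le\Delta(\pi)+2/n$ for all $\pi$.*

We turn to lower bounds. A regime is an *ensemble regime of size $r$* if it depends on $s_1$ only through the predictions $p_w(s_1,\cdot)$ of $r$ models. The predictions may be combined in any way. Both of our algorithms output ensemble regimes of size at most $N$.

**Theorem 3.** *Let $T,n\ge1$, $A\ge2$, $0<\epsilon\le1/16$ and $k\ge\log\lceil N_\epsilon\rceil$. Consider any of the following:*

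1. *a sampling method with $K$ fits of $M$ draws each, where $KM\le N_\epsilon/16$;*
2. *such a method with $1\le K\le2^{-14}\min\{N_\epsilon,\ k/\log(MN_\epsilon)\}$;*
3. *a method that knows the model and outputs an ensemble regime of size at most $N_\epsilon/16$.*

*There is a finite problem satisfying Assumption 1, with $\nu$ known and the behavior policy optimal, on which the regret exceeds $\epsilon$ with probability at least $3/4$.*

The theorem holds for every $n$, so more data cannot replace the missing draws.

To combine the bounds, fix a sufficiently large absolute constant $c$. Call a sampling method *$\epsilon$-accurate* if, on every problem satisfying Assumption 1, it has with probability at least $0.9$ regret at most $\epsilon$ against all $\pi$ such that
$$n\ge c\,\{C(\pi)+T\log A\}\,k/\epsilon^2 .$$

**Corollary 1.** *Let $\epsilon$ and $k$ be as in Theorem 3. Up to absolute constants, the least total number of draws of an $\epsilon$-accurate method is $T\log A/\epsilon$. With $M\ge cN_\epsilon^2$ draws per fit, the least number of fits is*
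$$\min\Big\{\frac{T\log A}\epsilon,\ 1+\frac k{\log M}\Big\}.$$

Extra draws from a fit thus bring no gain in order until $\log M$ reaches $k/N_\epsilon$. A method with $K\ll N_\epsilon$ fits needs $\exp\{\Omega(k/K)\}/N_\epsilon$ draws from each. In large models, refitting is what removes the exponential cost.

## 5 DISCUSSIONS

The number of posterior draws that pessimism needs is set by the horizon, the number of treatments and the accuracy. The dimension of the model enters only when the number of fits is limited.

The results have several limits. We count fits and draws, and do not bound the time taken by a fit or by backward induction over histories. The lower bounds are worst-case, and special models such as linear ones can be cheaper. Our guarantees concern the population value, not each patient. The constants are conservative, and we report no experiments. The exact number of fits remains open when $M\lesssim N_\epsilon^2$ and $k\lesssim N_\epsilon\log N_\epsilon$, as does the extension to misspecified models.

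## APPENDIX A: PROOFS

We repeatedly use $e^{-x}\le1-x/2$ and $e^x\le1+2x$ for $x\in[0,1]$. Also, if $p_w$ and $p_{w'}$ agree up to a factor $e^{\pm u}$, then $|d_w-d_{w'}|\le u$.

### A.1 Proof of Proposition 1

Take a maximal set of unit vectors $x_1,\ldots,x_m$ with pairwise inner products at most $1/2$. The caps $\{x:\langle x,x_j\rangle>1/2\}$ cover the sphere, and each has normalized measure at most $e^{-p/8}$ (Ball, 1997, Lemma 2.2). Hence $m\ge e^{p/8}$.

In problem $j$, let $w_0=x_j$. Half of the patients have covariate $x_j$ and receive treatment 0. The rest are uniform on the other points and receive treatment 1. This behavior is optimal, and the regret is
$$\frac18\Big\{\hat\pi(1\mid x_j)+\frac1{m-1}\sum_{i\ne j}\hat\pi(0\mid x_i)\Big\}\in\Big[0,\frac14\Big].$$
For any fixed $\hat\pi$, its average over $j$ is $1/8$.

The likelihood is determined by the records with treatment 1. Consider a reference law in which those records have covariates uniform on all $m$ points and Bernoulli$(3/4)$ rewards. It is within total variation $n/(2m)$ of their law in each problem. The expected regret, averaged over $j$, is therefore at least $1/8-n/(8m)\ge1/16$. ∎

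### A.2 Proof of Proposition 2

There are $2m$ equally likely covariates $u_1,\ldots,u_m,v_1,\ldots,v_m$, and rewards are Bernoulli. Treatment 0 always has mean $1/2$. Under $w\in\{1,\ldots,m\}$, treatment 1 has the following means.

| | $j\ne w$ | $j=w$ |
|---|---|---|
| at $u_j$ | $1/2+1/m^2$ | $0$ |
| at $v_j$ | $1/2+1/(2m)$ | $1/2-1/(2m)$ |

The behavior policy gives treatment 0 at each $u_j$ and treatment 1 at each $v_j$. The greedy policy gives treatment 1 at $u_j$ and $v_j$ exactly when $j\notin U$. Summing over covariates, its regret is at least
$$\frac1{4m}\Big(Y_w-\frac4m\Big),\qquad Y_w=\frac{|U|}m+\mathbf 1\{w\notin U\}\in[0,2].$$
For any fixed $U$, the average of $Y_w$ over $w$ is 1.

Consider the reference law with mean $1/2+1/(2m)$ at every $v_j$. Its KL divergence to the data law under any $w$ is at most $(n/2m)(4/m^2)$. By Pinsker's inequality the total variation is at most $\sqrt{n/m^3}\le1/64$. The average expected regret is thus at least $(1-1/32-1/4)/(4m)\ge1/(8m)$. ∎

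### A.3 Proof of Proposition 3

Choose a maximal family of parameters whose sets $B(w)$ are disjoint. By (1) it has at most $e^k$ members. By maximality, every $p_w$ is within a factor $e^{\pm2/n}$ of the density of a member. We call this family the net.

**Step 1: the credible set.** This step is standard (Wong and Shen, 1995). Write $H_w^2=H^2(P_w^\mu,P_{w_0}^\mu)$. Then $E\sqrt{L(w)/L(w_0)}\le e^{-nH_w^2/2}$. By Markov's inequality, with probability at least $1-e^{-\ell}$, every net point satisfies $\log\{L(w)/L(w_0)\}\le-nH_w^2+2k+2\ell$. Moving from any $w$ to its net point changes each of $\log L(w)$ and $nH_w^2$ by at most 2. Hence
$$\log\{L(w)/L(w_0)\}\le-nH_w^2+2\kappa\qquad\text{for all }w.\tag{3}$$

Since $\int L\,d\Pi\ge e^{-k-1}L(w_0)$, the pilot satisfies $L(\bar w)\ge e^{-\kappa}L(w_0)$ with probability at least $1-e^{-\ell}$. On these two events,
$$B(w_0)\subset\mathcal W,\qquad nH_w^2\le6\kappa\quad\text{for all }w\in\mathcal W.\tag{4}$$
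Let $\bar V$ denote value under the pilot, and put $e_\pi=\sqrt{6C(\pi)\kappa/n}$. As $\bar w\in\mathcal W$, we obtain
$$\bar V(\pi)\ge V(\pi)-e_\pi,\qquad D_w(\pi)\le2e_\pi\quad\text{for all }w\in\mathcal W.\tag{5}$$

**Step 2: the regime update.** Fix $s$, and write $\Phi(F)=U_1(s)$. The quantity $\mathcal K(\pi)=\bar E_s^\pi\sum_t\log\{A\pi(a_t\mid h_t)\}$ lies in $[0,T\log A]$. We have $\log(A\pi_F)=Q_t-U_t$, and the expectation of $\sum_t(Q_t-U_t)$ telescopes to $\bar E_s^\pi F-\Phi(F)$. Therefore, for every $\pi$,
$$\bar E_s^\pi F-\mathcal K(\pi)=\Phi(F)-\mathrm{KL}(\bar P_s^\pi\|\bar P_s^{\pi_F}).\tag{6}$$
In particular, $\Phi(F)$ is the maximum of the left side, and $\pi_F$ attains it.

Put $G_0=0$ and $G_j=F_j-d_{w_j}$, so that $F_j=G_{j-1}+R/16$. Evaluating the objective for $G_{j-1}$ at $\pi_j$ gives
$$\Phi(F_j)\le\Phi(G_{j-1})+\tfrac1{16}\bar E_s^{\pi_j}R.$$
By (6) and the Donsker–Varadhan inequality,
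$$\Phi(G_j)-\Phi(F_j)=\max_\pi\big\{-\bar E_s^\pi d_{w_j}-\mathrm{KL}(\bar P_s^\pi\|\bar P_s^{\pi_j})\big\}\le\log\bar E_s^{\pi_j}e^{-d_{w_j}}\le-\tfrac12\bar E_s^{\pi_j}d_{w_j}.$$
Sum both inequalities over $j$, and use $\Phi(0)=0$ and $\Phi(G_N)\ge\bar E_s^\pi G_N-T\log A$. Multiplying by 16 and integrating over $\nu$ gives, for every sequence and every $\pi$,
$$\sum_j\big\{\bar V(\pi_j)-8D_{w_j}(\pi_j)\big\}\ge N\bar V(\pi)-16\sum_jD_{w_j}(\pi)-16\,T\log A.\tag{7}$$

**Step 3: the baseline covariates.** Take two functions $F,F'$, and let $\tau$ be the total variation between $\bar P_s^{\pi_F}$ and $\bar P_s^{\pi_{F'}}$. By (6), the two KL divergences between these laws sum to $(\bar E_s^{\pi_F}-\bar E_s^{\pi_{F'}})(F-F')$. Pinsker's inequality gives $4\tau^2\le2\tau\|F-F'\|_\infty$, so $\tau\le\|F-F'\|_\infty/2$.

Condition on the pilot, which is independent of $\hat\nu$. Consider the $[0,1]$-valued functions $s\mapsto\bar E_s^{\pi_j}d_w$, indexed by $j\le N$ and $(w_1,\ldots,w_{j-1},w)$. Replacing every parameter by its net point changes $F_j$ by at most $2(N-1)/n$ and $d_w$ by at most $2/n$. It therefore changes the function by at most $2N/n$.

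At most $Ne^{Nk}$ functions are indexed by net points. For each of them, the two exponential inequalities and Markov's inequality give
$$\hat D\le2D+N\kappa/n,\qquad D\le2\hat D+2N\kappa/n,$$
each with failure probability at most $e^{-N\kappa}$. The total failure probability is at most $2Ne^{Nk-N\kappa}\le e^{-\ell}$. Outside this event, for all sequences, all $j$ and all $w$,
$$\hat D_w(\pi_j)\le2D_w(\pi_j)+\delta,\qquad D_w(\pi_j)\le2\hat D_w(\pi_j)+\delta,\qquad\delta=5N\kappa/n.\tag{8}$$
If $\nu$ is used in place of $\hat\nu$, then (8) holds with $\delta=0$.

**Step 4: conclusion.** The three events above hold together with probability at least $1-3\alpha/4$. By (8) and the definition of $X$,
$$\frac1N\sum_jD_{w_0}(\pi_j)\le2X(w_0)+\frac8N\sum_jD_{w_j}(\pi_j)+5\delta.$$
Also $V(\pi_j)\ge\bar V(\pi_j)-D_{w_0}(\pi_j)$. Averaging over $j$ and applying (7) and (5) gives
$$V(\hat\pi)\ge V(\pi)-33e_\pi-\frac{16\,T\log A}N-5\delta-2X(w_0).$$
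Finally, $33\sqrt6<81$. ∎

### A.4 Proof of Theorem 1

Condition on data and a pilot in the event of Proposition 3. Let $q_j$ be the conditional law of $w_j$, and write
$$\mathcal E_j(q)=\int\log g_j\,dq-\mathrm{KL}(q\|\Pi).$$
The exact tilted posterior maximizes $\mathcal E_j$ over all laws. So in both cases of the theorem, $\mathcal E_j(q_j)\ge\mathcal E_j(q^0)$ for some $q^0$ supported on $B(w_0)$ with $\mathrm{KL}(q^0\|\Pi)\le k$. This comparison is the usual one in variational theory (Alquier and Ridgway, 2020). By (4),
$$\mathcal E_j(q^0)\ge\log L(w_0)+n\hat D_{w_0}(\pi_j)-2-k.$$
In particular $\mathcal E_j(q_j)>-\infty$, so $q_j$ is supported on $\mathcal W$. By (3),
$$\mathcal E_j(q_j)\le\log L(w_0)+2\kappa+n\,m_j,\qquad m_j=\int\hat D_w(\pi_j)\,q_j(dw).$$
Hence $\hat D_{w_0}(\pi_j)\le m_j+3\kappa/n$.

The process $\exp\sum_{i\le j}\{m_i/2-\hat D_{w_i}(\pi_i)\}$ is a supermartingale. With probability at least $1-e^{-\ell}$, therefore, $\sum_jm_j\le2\sum_j\hat D_{w_j}(\pi_j)+2\ell$. On this event $X(w_0)\le3\kappa/n+2\ell/N$, and Proposition 3 completes the proof. ∎

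### A.5 Proof of Theorem 2

Condition as before. Put $Z_i=\int g_i\,d\Pi$, $q_i=g_i\Pi/Z_i$ and $\mathcal V_i=\{w:X_i(w)>0\}$.

By construction, none of the $M$ draws of fit $i$ lies in $\mathcal V_i$. The set $\mathcal V_i$ is determined by an $N$-tuple of these draws. For each of the $M^N$ tuples of indices, at least $M-N$ other draws are independent of the set that the tuple determines. Conditionally on the earlier fits, a union bound gives
$$P\{q_i(\mathcal V_i)>\gamma\}\le M^Ne^{-\gamma(M-N)}.$$
Integrating over $\gamma$,
$$E\,q_i(\mathcal V_i)\le\frac{N\log M+1}{M-N}\le\frac{4\log M}{\sqrt M}.$$
Since $Z_{i+1}/Z_i\le1+M^{1/4}q_i(\mathcal V_i)$, it follows that
$$E\log(Z_{K+1}/Z_1)\le4KM^{-1/4}\log M.$$

Call fit $i$ bad if $X_i(w_0)>1/n$, and let $b$ be the number of bad fits. For a bad fit, $B(w_0)\subset\mathcal V_i$. By (4) and (3), respectively,
$$Z_{K+1}\ge e^{-k-1}L(w_0)M^{b/4},\qquad Z_1\le e^{2\kappa}L(w_0).$$
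The chosen fit is therefore bad with probability
$$\frac{Eb}K\le\frac{12\kappa}{K\log M}+16M^{-1/4}.$$
When it is not bad, Proposition 3 gives the stated bound. ∎

### A.6 Proof of Theorem 3

Put $G=A^T$, $\theta=8\epsilon$, $r=N_\epsilon/16$ and $m=\lceil N_\epsilon\rceil$. Then $\theta\le1/2$, $2\theta r=\log G$ and $N_\epsilon>11$.

**Step 1: a random problem.** The baseline covariate is uniform on $\{1,\ldots,S\}$, where $S$ will be large. The states $s_2,\ldots,s_T$ are constant, so a regime assigns to each $s$ a distribution on the $G$ treatment sequences.

Independently for each $s$, choose a sequence $a^*(s)$ uniformly. Model $j\in\{1,\ldots,m\}$ is a table of deterministic rewards. Its entry at $(s,a^*(s))$ is 1. Every other entry is independently 0 with probability $\theta$, and 1 otherwise.

The behavior policy follows $a^*$, and is optimal in every model. The true model $J$ is uniform on $\{1,\ldots,m\}$ and independent of everything else. Neither the data nor the answers to fits depend on $J$.

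**Step 2: few models do not suffice.** A *recipe* consists of a fixed set $I$ of at most $r$ indices and a rule that computes a regime from the data, a random seed and the tables in $I$. We claim that for each recipe and each $j\notin I$, the regret under model $j$ exceeds $\epsilon$ with probability $1-o(1)$ as $S\to\infty$, uniformly over recipes.

Condition on the data, the seed and the tables in $I$. This fixes the regime. For a covariate $s$ absent from the data, let $\mathcal U_s$ be the set of sequences with reward 1 in all those tables. Every member of $\mathcal U_s$, taken as $a^*(s)$, gives the tables the same probability. So $a^*(s)$ is conditionally uniform on $\mathcal U_s$.

Under model $j$, the losses at these covariates are conditionally independent and lie in $[0,1]$. Their conditional means are at least $(\theta/2)\mathbf 1\{|\mathcal U_s|\ge2\}$. The indicators are themselves independent. Since $1-\theta\ge e^{-2\theta}$,
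$$P(|\mathcal U_s|\ge2)\ge1-\exp\{-(G-1)(1-\theta)^r\}\ge1-e^{-(G-1)/G}>0.39.$$
At most $2n$ covariates appear in the data. Two applications of Hoeffding's inequality show that the regret exceeds $0.19\,\theta>\epsilon$ with probability $1-o(1)$, which proves the claim. By a union bound, the claim holds simultaneously over all $j\notin I$ and any family of recipes whose size does not depend on $S$.

**Step 3: cases 1 and 3.** The *transcript* of a sampling method is the list of indices returned by its fits, including any empty answers. There are at most $(m+1)^{KM}$ transcripts. Each transcript with at most $r$ distinct indices defines a recipe: run the method with these answers, and output a fixed regime if the run is undefined. In case 1 the realized transcript is always of this kind.

In case 3, take as recipes all sets $I$ with all deterministic maps from their predictions at $s$ to a treatment sequence. Their number does not depend on $S$. Every ensemble regime based on $I$ is a mixture of such maps.

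In both cases the realized $I$ is independent of $J$, so $P(J\in I)\le r/m\le1/16$. The regret exceeds $\epsilon$ with probability at least $15/16-o(1)$. The uniform prior satisfies (1). Taking $S$ large and fixing suitable values of $a^*$, the tables and $J$ proves both cases.

**Step 4: case 2.** We now randomize the prior so that each fit reveals few new models. Let $E_1,\ldots,E_m$ be independent exponential variables with rate $\lambda=6/k$. Keep the models with $E_j\le k/2$, and give them prior mass proportional to $e^{-E_j}$. The condition on $K$ implies $k\ge2\log m$, so each kept model has mass at least $e^{-k/2}/m\ge e^{-k}$. Assumption 1 holds whenever $J$ is kept, which has probability $1-e^{-3}>0.95$.

Condition on $a^*$, the tables, the data and the seed. A fit then specifies weights $g(1),\ldots,g(m)$ as a function of the earlier answers. Put $\sigma_j=\log g(j)-E_j$ for kept models and $\sigma_j=-\infty$ for the others. Let $\sigma^*=\max_j\sigma_j$ and $\beta=\log(20KMm)$.

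Modify the fit so that it draws only from the *window* of indices with finite $\sigma_j\ge\sigma^*-\beta$. An original draw falls outside the window with probability at most $me^{-\beta}$. The original and modified runs can thus be coupled to agree with probability at least $0.95$.

In the modified run, mark every index in the window as exposed and record its $E_j$. The answers depend only on the windows and the recorded values. For an unexposed $j$ with $g(j)>0$, a fit reveals exactly that
$$E_j>\min\{k/2,\ \log g(j)-\sigma^*+\beta\}.$$
If $g(j)=0$, it reveals nothing about $E_j$. By induction and the memoryless property, the unexposed $E_j$ are conditionally independent shifted exponentials, with densities at most $\lambda$.

At most one index has a score strictly above all the others. Any other newly exposed $j$ has $\sigma_j$ within $\beta$ below $\max_{i\ne j}\sigma_i$, which has conditional probability at most $\lambda\beta$. The expected number of exposed indices is therefore at most $K(1+m\lambda\beta)$.

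Since $K\le N_\epsilon$ and $m\le2N_\epsilon$, we have $\beta\le4\log(MN_\epsilon)$. The condition on $K$ then gives
$$K(1+m\lambda\beta)\le49\cdot2^{-14}N_\epsilon<0.05\,r.$$
By Markov's inequality and the coupling, the original transcript has at most $r$ distinct indices with probability at least $0.9$.

Now apply Step 2 to the recipes of Step 3. The probability that $J$ is kept and the regret exceeds $\epsilon$ is at least $0.9-0.05-1/16-o(1)$, which exceeds $3/4$ for large $S$. Some fixed problem satisfying Assumption 1 therefore has failure probability at least $3/4$. ∎

### A.7 Proof of Corollary 1

Take $\alpha=0.05$, so that $\kappa\le8k$, and let $N$ be a sufficiently large constant multiple of $N_\epsilon$. For large $c$, the bounds in Theorems 1 and 2 are at most $\epsilon$ under the stated condition on $n$.

Algorithm 1 uses $N+1$ fits and $N+1$ draws. If $M\ge cN_\epsilon^2$, Algorithm 2 succeeds with probability at least $0.9$ for some $K=O(1+k/\log M)$. This proves the upper bounds.

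For the lower bounds, apply Theorem 3 with $n$ large, noting that $C(\mu)=1$. Case 1 gives the bound on the total number of draws, since a fit with several draws can be split into fits with one draw each. It also shows that at least one fit is needed. Case 2 gives the bound on the number of fits, because $\log(MN_\epsilon)\le2\log M$. ∎
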